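# A CONVERSE OF THE REVERSE CONVEX CONSTRAINT QUALIFICATION FOR SPANNING CONES OF CONSTRAINTS WITH ONE-POINT CONVEXIFICATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Concave inequality constraints admit Karush-Kuhn-Tucker multipliers without any further qualification. In this paper, a converse is proved for convex cones of locally Lipschitz constraint functions. We assume that, at each point, every member has a one-point upper semi-regular convexificator and the gradients of finitely many $C^1$ members positively span $\mathbb R^n$. Then multipliers exist for all linear objectives, finite systems, right-hand sides and one-point convexificators if and only if, from each point and with each initial velocity, there is a $C^1$ curve along which all members of the cone are concave. If all members are $C^1$, this is locally equivalent to the invexity of their negatives with a common kernel, and to the existence of such a curve between any two points. Optimality conditions for multiobjective fractional problems follow. Examples show that the assumptions cannot be dropped and that the curves cannot in general be straightened by a smooth change of variables.

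## 1. Introduction.

Optimality conditions in multiobjective programming rest on constraint qualifications (CQs), and those which do not involve the objectives are the easiest to use. We consider the multiobjective fractional problem (MFP)

$$\min\ \left(\frac{f_1(x)}{k_1(x)},\ldots,\frac{f_p(x)}{k_p(x)}\right)\quad\text{s.t.}\quad g_j(x)\le b_j,\quad j=1,\ldots,q, \tag{1}$$

where all functions are locally Lipschitz on an open set $\Omega\subseteq\mathbb R^n$, $f_l\ge0$ and $k_l>0$. Alavi Hejazi and Nobakhtian [2] introduced nonsmooth versions of the linear, Zangwill, Kuhn-Tucker [16] and Abadie [1] qualifications and proved

$$\mathrm{GLCQ}\to\mathrm{GZCQ}\to\mathrm{GKTCQ}\to\mathrm{GACQ}.$$

Under the last one, they obtained Karush-Kuhn-Tucker (KKT) conditions in terms of convexificators. The first one requires pseudoconcave constraints and goes back to the reverse convex qualification of Arrow, Hurwicz and Uzawa [3, 17]. Concavity has a special feature: it qualifies a whole class of functions, whichever members and right-hand sides are chosen. It is natural to ask which other classes have this feature.

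For one smooth system at one point, the weakest CQ was identified by Gould and Tolle [12]; see [13] for several objectives and [5] for manifolds. These results describe tangent and normal cones, and they impose no concavity on the constraints. In another direction, geodesic convexity [20] is known to imply invexity [8, 14], see [19]. There the curves are given in advance.

Our aim is to construct the curves from the mere existence of multipliers. We treat classes that are closed under nonnegative combinations, have one-point convexificators, and contain $C^1$ members whose gradients positively span the space. The class may be finitely generated. For such a class, multipliers always exist if and only if all members are concave along a common family of curves, one for each initial point and velocity (Theorem 3.5). Thus the argument of Arrow, Hurwicz and Uzawa, with rays replaced by curves, accounts for every such class. For $C^1$ classes we also show that, locally, the KKT conditions are always necessary for the class exactly when the opposite class is invex with a common kernel, and that this invexity is convexity along curves (Theorem 4.2).

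The closest construction that we know is that of the quasigeodesics of Perelman and Petrunin on Alexandrov spaces, along which concave functions stay concave. The use of such functions as coordinates also comes from that theory; see [18]. Here no metric is given, and our construction is different.

Section 2 collects the necessary background. Section 3 contains the converse theorem, examples on its assumptions, and the KKT conditions for MFP. Section 4 treats $C^1$ constraints and ends with an example that separates the smooth and nonsmooth cases.

## 2. Preliminaries.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $a_+=\max\{a,0\}$. Inequalities between vectors are componentwise. For $x\in S\subseteq\mathbb R^n$, the contingent cone and the cone of attainable directions are

$$T(S,x)=\{v:\exists\,t_k\downarrow0,\ v_k\to v\text{ with }x+t_kv_k\in S\},$$

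$$A(S,x)=\{v:\exists\,\delta>0,\ \gamma:[0,\delta)\to S\text{ with }\gamma(0)=x,\ \gamma'(0)=v\}.$$

Our results are unchanged if $\gamma$ is required to be $C^1$.

Let $g$ be locally Lipschitz and let $g^+(x;v)=\limsup_{t\downarrow0}t^{-1}[g(x+tv)-g(x)]$. Following [9, 15], a closed set $\partial^*g(x)$ is an upper semi-regular convexificator (briefly, a *convexificator*) of $g$ at $x$ if

$$g^+(x;v)\le\sup_{\xi\in\partial^*g(x)}\langle\xi,v\rangle\quad\text{for all }v.$$

**Remark 1.** The set $\{-\xi\}$ is a convexificator of $-u$ at $x$ exactly when $u(y)\ge u(x)+\langle\xi,y-x\rangle+o(|y-x|)$. We then call $\xi$ a *subgradient* of $u$ and write $\xi\in\partial u(x)$. Subgradients obey the chain rule under $C^1$ changes of variables. Differentiable functions, concave functions, and their finite sums and minima have one-point convexificators everywhere.

**Remark 2.** We use the following standard facts about functions $u$ of the form "convex minus $C^1$" [7]. The set $\partial u(x)$ is the Clarke subdifferential. It is additive in $u$ and upper semicontinuous in $x$. The directional derivative $u'(x;v)$ equals $\max_{\xi\in\partial u(x)}\langle\xi,v\rangle$ and is upper semicontinuous in $(x,v)$. If all subgradients at $x$ have norm less than $\ell$, then $u$ is $\ell$-Lipschitz near $x$.

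Let $S$ be the feasible set of (1), let $J(\bar x)=\{j:g_j(\bar x)=b_j\}$, and put

$$L(S,\bar x)=\{v:g_j^+(\bar x;v)\le0,\ j\in J(\bar x)\}.$$

As in [2], GACQ means $L(S,\bar x)\subseteq T(S,\bar x)$, and GKTCQ means $L(S,\bar x)\subseteq\operatorname{cl}A(S,\bar x)$. GZCQ is the latter condition with straight curves $\gamma$. A point $\bar x\in S$ is a local weak efficient solution if no nearby feasible point makes all the ratios strictly smaller.

**Proposition 1** ([2, Theorem 3.5]). *Let GACQ hold at a local weak efficient solution $\bar x$ of MFP. Suppose that the convexificators $\partial^*f_l(\bar x)$ and $\partial^*(-k_l)(\bar x)$ are bounded and that $\sum_{j\in J(\bar x)}\operatorname{cone}\partial^*g_j(\bar x)$ is closed. Then there are $\alpha_l\ge0$, not all zero, and $\mu_j\ge0$ such that*

$$0\in\sum_{l}\alpha_l\operatorname{co}\Big[\partial^*f_l(\bar x)+\frac{f_l(\bar x)}{k_l(\bar x)}\partial^*(-k_l)(\bar x)\Big]+\sum_{j\in J(\bar x)}\mu_j\operatorname{cl}\operatorname{co}\partial^*g_j(\bar x). \tag{2}$$

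**Proposition 2** ([6, Proposition 2.1]). *Let $f$ and the $g_j$ be $C^1$, and let $\bar x$ minimize $f$ locally on $S$. Then there are $\mu_0\ge0$ and $\mu_j\ge0$, $j\in J(\bar x)$, not all zero, with $\mu_0\nabla f(\bar x)+\sum_j\mu_j\nabla g_j(\bar x)=0$. Moreover, every neighborhood of $\bar x$ contains a point at which $g_j>b_j$ for all $j\in J(\bar x)$ with $\mu_j>0$.*

## 3. Constraint qualifications and concavity along curves.

Let $\mathcal G$ be a convex cone of locally Lipschitz functions on $\Omega$. Without loss of generality it contains the constants. We assume that at every $x\in\Omega$:

**(A1)** each $g\in\mathcal G$ has a one-point convexificator;

**(A2)** there are finitely many members, of class $C^1$ near $x$, whose gradients at $x$ positively span $\mathbb R^n$.

No semicontinuity of the convexificators is assumed in (A1). A *$\mathcal G$-system* is a finite system $g_j\le b_j$ with $g_j\in\mathcal G$ and $b_j\in\mathbb R$.

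**Definition 3.1.** We say that:

1. $\mathcal G$ has the *multiplier property* (MP) if the following holds for every $\mathcal G$-system of at most $n+1$ constraints. Whenever $\bar x$ minimizes a linear function $\langle c,\cdot\rangle$ locally on $S$, and $\{\xi_j\}$ are convexificators of the active $g_j$ at $\bar x$, there are $\mu_j\ge0$ with $c+\sum_{j\in J(\bar x)}\mu_j\xi_j=0$.
2. $\mathcal G$ satisfies GACQ (GKTCQ) if every $\mathcal G$-system satisfies it at every feasible point.
3. $\mathcal G$ satisfies the *arcwise reverse convex CQ* (ARCQ) if, for all $x\in\Omega$ and $v\in\mathbb R^n$, there are $T>0$ and a $C^1$ curve $\gamma:[0,T]\to\Omega$ such that $\gamma(0)=x$, $\gamma'(0)=v$, and $g\circ\gamma$ is concave for every $g\in\mathcal G$.

Along such a curve, $g(\gamma(t))\le g(x)+tg^+(x;v)$. Hence ARCQ implies GKTCQ, which implies GACQ. Under GACQ, the inequalities $\langle\xi_j,v\rangle\le0$, $j\in J(\bar x)$, give $v\in T(S,\bar x)$ and so $\langle c,v\rangle\ge0$. By the Farkas lemma, we obtain

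$$\mathrm{ARCQ}\to\mathrm{GKTCQ}\to\mathrm{GACQ}\to\mathrm{MP}. \tag{3}$$

To prove that MP implies ARCQ, we work with $\mathcal U=-\mathcal G$ in special coordinates. Fix $\bar x\in\Omega$. By (A2), there are $u_i\in\mathcal U$, of class $C^1$ near $\bar x$ and vanishing at $\bar x$, and numbers $\lambda_i\ge1$, such that $\sum\lambda_i\nabla u_i(\bar x)=0$ and the first $n$ gradients are independent. Put $\varphi=\sum\lambda_iu_i$, and use $u_1,\ldots,u_n$ as coordinates, again denoted by $x_1,\ldots,x_n$. Then $\bar x=0$, $\nabla\varphi(0)=0$, and

$$\varphi+\langle c,\cdot\rangle\in\mathcal U\quad\text{for }|c|\le1. \tag{4}$$

Choose a cube $Q=\{\|x\|<\rho\}$, with closure in the coordinate domain, on which $|\langle\nabla\varphi,a\rangle|\le\|a\|/8$ for all $a$. We call $Q$ a *chart*, and the $2n$ members $b=\varphi\pm x_i$ its *frame functions*. For $y\in Q$,

$$\langle\nabla b(y),a\rangle\ge-\delta\ \text{ for all frame functions }b\quad\Longrightarrow\quad\|a\|\le\tfrac87\delta. \tag{5}$$

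For $z\in Q$, put $\beta_z(y)=\varphi(y)-\varphi(z)-\langle\nabla\varphi(z),y-z\rangle$. By (4),

$$\beta_z+\langle c,\cdot-z\rangle\in\mathcal U\quad\text{for }|c|\le\tfrac12. \tag{6}$$

In the next three lemmas we assume MP and work in a fixed chart. The first one turns the existence of multipliers into a convexity estimate.

**Lemma 3.2.** *Let $K=8n+4$ and $\ell>0$. If $u\in\mathcal U$ is $\ell$-Lipschitz near each point of a segment $I\subset Q$, then $u+K\ell\varphi$ is convex on $I$.*

**Proof.** Suppose not, and let $e$ be a unit vector along $I$. After subtracting an affine function, $u+K\ell\varphi$ vanishes at the ends of a subsegment and has a positive maximum on it. Let $z$ be the last maximizer in the direction $e$. By (A1) there is $\xi\in\partial u(z)$, and $|\xi|\le\ell$. Since $z$ is an interior maximizer, the slope of the affine function is $\langle\xi+K\ell\nabla\varphi(z),e\rangle$. With $\beta=\beta_z$ and $R(y)=u(y)-u(z)-\langle\xi,y-z\rangle$, we get

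$$R(z+te)<-K\ell\,\beta(z+te)\quad\text{for small }t>0. \tag{7}$$

Let $c_1,\ldots,c_n$ be the vertices of a regular simplex in $e^\perp$ with center $0$ and circumradius $1/2$ (take $c_1=0$ if $n=1$). Then $|w|\le2n\max_i\langle-c_i,w\rangle$ for $w\in e^\perp$. By (6), the inequalities

$$\beta(y)+\langle c_i,y-z\rangle\ge0\quad(i=1,\ldots,n),\qquad R(y)+2\ell\beta(y)\ge0 \tag{8}$$

form a $\mathcal G$-system. Their left sides vanish at $z$ and have subgradients $c_1,\ldots,c_n,0$ there.

Let $y=z+te+w$, with $w\perp e$, be a solution of (8) close to $z$. Then $|w|\le2n\beta(y)$. Since $\nabla\beta$ is small near $z$,

$$\beta(z+te)\ge\beta(y)-\frac{|w|}{4n}\ge\frac{\beta(y)}2.$$

If $t>0$, then (7) gives

$$R(y)\le R(z+te)+2\ell|w|<\Big(-\frac K2+4n\Big)\ell\beta(y)=-2\ell\beta(y),$$

contrary to (8). So $t\le0$. Since also $|w|=o(|y-z|)$, feasible points can approach $z$ only in the direction $-e$.

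Consequently, $z$ is a local minimizer, subject to (8), of every $C^1$ function with negative derivative along $e$ at $z$. We can choose such a function that is linear in the original variables. MP places its gradient in $e^\perp$, a contradiction. $\square$

Taking $u=0$ shows that $\varphi$ is convex on $Q$. Moreover, every member of $\mathcal U$ is convex minus $C^1$ on $Q$, so Remark 2 applies.

We want to move a point and a velocity so that no derivative $u'(x;v)$ decreases. Fix $u_1,\ldots,u_N\in\mathcal U$, including the frame functions, numbers $q_1,\ldots,q_N$, and $\varepsilon>0$. Define the lower semicontinuous function

$$\Psi(x,v)=\sum_{j=1}^N\big(q_j-u_j'(x;v)\big)_+^2-\varepsilon\langle\nabla\varphi(x),v\rangle.$$

The difficulty is that $v$ may be tangent to kinks of the $u_j$. We therefore perturb $v$ in two opposite ways. The perturbation is large enough to resolve the kinks, while its average cost is only of second order.

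**Lemma 3.3.** *For all $x\in Q$ and $v\in\mathbb R^n$, there are $h_k\downarrow0$, $w_k\to v$ and $w_k^+\to v$ such that*

$$\Psi(x+h_kw_k,w_k^+)\le\Psi(x,v)+\varepsilon h_k.$$

**Proof.** *Step 1: the scales.* Put

$$a_h(w)=\frac{\beta_x(x+hw)}h,\qquad\nu_h(w)=\langle\nabla\varphi(x+hw)-\nabla\varphi(x),w\rangle.$$

The convexity of $\varphi$ gives $0\le a_h\le\nu_h\le2a_{2h}$. The function $a_h$ is convex, and its gradient tends to $0$ uniformly on bounded sets as $h\downarrow0$.

Let $m(h)=h+a_h(v)$, so that $h\le m(h)\to0$. There is a sequence $h=h_k\downarrow0$ with $m(2h)\le4m(h)$. Indeed, otherwise $m(2^{-i}h_0)\le4^{-i}m(h_0)$ for a small $h_0$ and all $i$, contrary to $m(h)\ge h$. We omit the index $k$ and put $r=m(h)^{3/4}$. Then

$$r^2=o(m(h)),\qquad\sup_{|w-v|\le r}\nu_h(w)\le8m(h)+o(r)=o(r). \tag{9}$$

*Step 2: two velocities.* Choose $K_1$ such that all $G_j=u_j+K_1\varphi$ are convex on $Q$. For $|z|<1$ and $0<t\le h$, put

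$$P_{j,t}(z)=\frac1r\Big[\frac{G_j(x+t(v+rz))-G_j(x)}t-G_j'(x;v)\Big],$$

and let $P_{j,0}$ be the limit as $t\downarrow0$. These functions are convex and equi-Lipschitz in $z$, and nondecreasing in $t$. Also $P_{j,0}(0)=0$, and $\partial P_{j,t}(z)=\partial G_j(x+t(v+rz))$ for $t>0$.

Along a subsequence, $P_{j,0}\to\underline P_j$ and $P_{j,h}\to\overline P_j$, where $\underline P_j\le\overline P_j$ and $\overline P_j$ is either finite and convex or identically $+\infty$. Choose $z$ such that all finite $\overline P_j$ are differentiable at both $z$ and $-z$. For $s\in\{z,-z\}$, put

$$w=v+rs,\quad y=x+hw,\quad\nu=\nu_h(w),\quad d_j=u_j'(y;w)-u_j'(x;w),$$

and let $M=\{j:\overline P_j(s)=\underline P_j(s)\}$.

If $j\notin M$, then convexity and (9) give a constant $c>0$ such that, for large $k$,

$$d_j\ge r\big(P_{j,h}(s)-P_{j,0}(s)\big)-K_1\nu\ge cr. \tag{10}$$

The frame functions have $d_j=\nu=o(r)$, so their indices belong to $M$.

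If $j\in M$, $0<t\le h$ and $\xi\in\partial G_j(x+tw)$, then for $|z'|<1$,

$$\langle\xi,z'-s\rangle\le P_{j,h}(z')-P_{j,0}(s)\longrightarrow\overline P_j(z')-\overline P_j(s).$$

Hence every sequence of such subgradients converges to $\nabla\overline P_j(s)$. So there are positive numbers $\eta=\eta_k\to0$ such that

$$\operatorname{diam}\bigcup_{0<t\le h}\partial u_j(x+tw)<\eta\quad(j\in M). \tag{11}$$

*Step 3: correction of the velocity.* For $j\in M$, choose $\xi_j\in\partial u_j(y)$ with $\langle\xi_j,w\rangle=u_j'(y;w)$. Suppose that $\lambda_j\ge0$, $\sum_M\lambda_j=1$ and $\sum_M\lambda_j\xi_j=0$. By (11), the member $u=\sum_M\lambda_ju_j$ is $\eta$-Lipschitz near each point $x+tw$, $0<t\le h$. By Lemma 3.2 and continuity, $u+K\eta\varphi$ is convex on the segment from $x$ to a point slightly beyond $y$. Therefore

$$\sum_M\lambda_j(d_j+K\eta\nu)\ge0,$$

and this is trivially true if $w=0$. By the Farkas lemma, there is $a\in\mathbb R^n$ with

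$$d_j+\langle\xi_j,a\rangle\ge-K\eta\nu\quad(j\in M). \tag{12}$$

Applying (12) to the frame functions and using (5), we get $\|a\|\le2\nu$ for large $k$. Put $w^+=w+a$. Then

$$u_j'(y;w^+)\ge u_j'(x;w)-K\eta\nu\quad\text{for all }j.$$

For $j\in M$ this follows from (12), and for $j\notin M$ from (9) and (10). Moreover,

$$\langle\nabla\varphi(y),w^+\rangle-\langle\nabla\varphi(x),w\rangle=\nu+\langle\nabla\varphi(y),a\rangle\ge\tfrac34\nu.$$

For large $k$, it follows that

$$\Psi(y,w^+)\le\Psi(x,w)+O(\eta\nu)-\tfrac34\varepsilon\nu\le\Psi(x,w)-\tfrac\varepsilon2a_h(w). \tag{13}$$

*Step 4: choice of the sign.* Take $\zeta_j\in\partial u_j(x)$ with $\langle\zeta_j,v\rangle=u_j'(x;v)$. Replacing $u_j'(x;\cdot)$ by $\langle\zeta_j,\cdot\rangle$ gives a majorant of $\Psi(x,\cdot)$ that has a Lipschitz gradient and is exact at $v$. Hence the mean of $\Psi(x,v\pm rz)$ is at most $\Psi(x,v)+O(r^2)$. The mean of $a_h(v\pm rz)$ is at least $a_h(v)$. By (9) and (13), for each large $k$ one of the two signs satisfies

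$$\Psi(y,w^+)\le\Psi(x,v)+o\big(h+a_h(v)\big)-\tfrac\varepsilon2a_h(v)\le\Psi(x,v)+\varepsilon h.\qquad\square$$

A continuation argument, familiar from viability theory [4], now gives steps of prescribed length.

**Lemma 3.4.** *Let $\tau>0$, $\|x_0\|+4\tau<\rho$ and $\|v_0\|\le2$. Then there are $x_1$ and $v_1$ such that $\|x_1-x_0\|\le4\tau$ and, for all $u\in\mathcal U$,*

$$u(x_1)\ge u(x_0)+\tau u'(x_0;v_0),\qquad u'(x_1;v_1)\ge u'(x_0;v_0). \tag{14}$$

**Proof.** We look for $v_1$ with $\|v_1\|\le3$. The conditions (14) are closed. By compactness, it suffices to treat a finite family $u_1,\ldots,u_N$ that contains the frame functions.

Put $q_j=u_j'(x_0;v_0)$ and $\delta=\delta(x,v)=\max_j(q_j-u_j'(x;v))_+$. By (5),

$$\|v-v_0\|\le\tfrac87\big(\delta+\tfrac14\|v_0\|\big), \tag{15}$$

so $\|v\|\le(18+8\delta)/7$. If $\Psi(x,v)\le\Psi(x_0,v_0)+\varepsilon\tau$, then $\delta^2\le\varepsilon(\tau+1+\delta)$. All such pairs therefore satisfy $\delta\le\delta_\varepsilon$, where $0<\delta_\varepsilon\to0$ as $\varepsilon\downarrow0$. For small $\varepsilon$, they also satisfy $\|v\|\le3$.

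Consider the set of $t\in[0,\tau]$ for which some pair $(x,v)$ satisfies

$$\|x-x_0\|\le4t,\qquad\Psi(x,v)\le\Psi(x_0,v_0)+\varepsilon t,$$

$$u_j(x)\ge u_j(x_0)+t(q_j-2\delta_\varepsilon)\quad(j=1,\ldots,N).$$

This set is closed and contains $0$. Suppose that it contains $t<\tau$, and apply Lemma 3.3 to a corresponding pair. Since

$$u_j(x+h_kw_k)=u_j(x)+h_ku_j'(x;v)+o(h_k),$$

the set contains $t+h_k$ for large $k$. Hence it contains $\tau$. As $\varepsilon\downarrow0$, any cluster point of the pairs corresponding to $\tau$ satisfies (14) for $u_1,\ldots,u_N$. $\square$

We can now prove the main result.

**Theorem 3.5.** *Let $\mathcal G$ be a convex cone of locally Lipschitz functions satisfying (A1) and (A2). Then MP, GACQ, GKTCQ and ARCQ are equivalent for $\mathcal G$.*

**Proof.** By (3), it remains to derive ARCQ from MP. Take a chart centered at the given point. After rescaling time, we may assume $\|v\|\le1$. Fix $0<T<\rho/4$ and put $\tau=T/m$ for a positive integer $m$.

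Starting from $(x_0,v_0)=(0,v)$, apply Lemma 3.4 repeatedly to obtain $(x_k,v_k)$, $0\le k\le m$. This is possible because $u'(x_k;v_k)\ge u'(0;v)$ for all $u\in\mathcal U$, so that $\|v_k\|\le9/7$ by (15) with $\delta=0$. Along a subsequence of $m$, the polygons with value $x_k$ at time $k\tau$ converge uniformly to a Lipschitz curve $\gamma:[0,T]\to Q$.

Put $e_k=(x_{k+1}-x_k)/\tau$. Apply (14) to the frame functions, and use (5) and the uniform continuity of $\nabla\varphi$. This gives $e_k-v_k=o(1)$ and $v_{k+1}-v_k=o(1)$ as $m\to\infty$, uniformly in $k$.

Fix $u\in\mathcal U$ and let $\sigma_k=(u(x_{k+1})-u(x_k))/\tau$. Since $u$ is convex minus $C^1$, we have $\sigma_k\le u'(x_{k+1};e_k)+o(1)$. For $k<l$, (14) then yields

$$\sigma_k\le u'(x_{k+1};v_{k+1})+o(1)\le u'(x_l;v_l)+o(1)\le\sigma_l+o(1),$$

uniformly in $k$ and $l$. Thus $u\circ\gamma$ is convex. Since $\sigma_k\ge u'(0;v)$, we also have $u(\gamma(t))\ge u(0)+tu'(0;v)$.

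Each coordinate is half the difference of two frame functions, so $\gamma$ has one-sided derivatives. Let $a$ be the jump of $\gamma'$ at an interior time, or the vector $\gamma'(0)-v$. Then $\langle\nabla b,a\rangle\ge0$ for every frame function $b$ at the corresponding point, and (5) gives $a=0$. The convex functions $b\circ\gamma$ are therefore differentiable, hence $C^1$. So $\gamma$ is $C^1$ and $\gamma'(0)=v$. $\square$

Under (A1) and (A2), the relations for a cone are thus

$$\mathrm{ARCQ}\longleftrightarrow\mathrm{GKTCQ}\longleftrightarrow\mathrm{GACQ}\longleftrightarrow\mathrm{MP}.$$

The first three examples show that none of the assumptions can be dropped.

**Example 1.** The continuous piecewise affine functions on $\mathbb R^n$ form a cone that satisfies (A2) and GACQ, but not (A1). The linear members force $\gamma(t)=x+tv$. For $v\ne0$, some function $|\langle v,\cdot\rangle-c|$ is not concave along this curve. Hence ARCQ fails.

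**Example 2.** On $\Omega=\mathbb R\times(-1,1)$, let $g(x)=e^{-1/x_1^2}(x_2+\sin(1/x_1))$, with $g(0,x_2)=0$. The cone generated by $g$ and the constants satisfies (A1), but not (A2). Off the axis $x_1=0$ we have $\nabla g\ne0$, and on the axis the zero set of $g$ has contingent cone $\mathbb R^2$. So GACQ holds. However, $g$ changes sign infinitely often along every $C^1$ curve that leaves the origin with velocity $(1,0)$. Hence ARCQ fails.

**Example 3.** The family $\{x,-x,e^x\}$ on $\mathbb R$ is not a cone. It satisfies (A1), (A2) and GACQ, but no nonconstant curve makes all three functions concave.

The next example shows that the curves cannot be replaced by straight lines, even after a smooth change of variables.

**Example 4.** Give $\mathbb R^n$, $n\ge2$, a complete smooth Riemannian metric whose sectional curvature is nonpositive and is not constant on any open set. Let $\mathcal G$ consist of all geodesically concave functions. They are locally Lipschitz and satisfy (A1) [20]. The negative squared distances to points give (A2), and the geodesics give ARCQ.

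Suppose that a smooth diffeomorphism of an open set $V$ onto a convex set made all members pseudoconcave. For each complete geodesic $\Gamma$, the smooth member $-\operatorname{dist}(\cdot,\Gamma)^2$ would have convex superlevel sets, so the image of $\Gamma\cap V$ would be straight. By Beltrami's theorem [10], a metric whose geodesics are straight in a chart has constant curvature there. This is a contradiction.

We now return to MFP. For the cones under consideration, the closedness assumption in Proposition 1 is unnecessary.

**Theorem 3.6.** *Let $\mathcal G$ satisfy (A1), (A2) and MP, and let $\bar x$ be a local weak efficient solution of MFP with all $g_j\in\mathcal G$. Then (2) holds, with some $\alpha\ge0$, $\alpha\ne0$ and $\mu\ge0$, for any bounded convexificators of $f_l$ and $-k_l$ and any convexificators of the $g_j$.*

**Proof.** By Lemma 3.2 and Remarks 1 and 2, the set $D_j=-\partial(-g_j)(\bar x)$ is compact and convex, and $g_j^+(\bar x;v)=\min_{\xi\in D_j}\langle\xi,v\rangle$. If $D_j$ did not meet $\operatorname{cl}\operatorname{co}\partial^*g_j(\bar x)$, strict separation would contradict the definition of a convexificator. Choose $\xi_j$ in the intersection. The sets $\{\xi_j\}$ are convexificators and generate a closed cone. Since GACQ holds by Theorem 3.5, Proposition 1 applies to them. $\square$

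## 4. Continuously differentiable constraints and invexity.

For $C^1$ cones, the curves can also be made to join prescribed points. To state this globally, we use one more assumption.

**(A3)** $\Omega$ is connected, and there is a maximum $\psi=\max_i\psi_i$ of finitely many members of $\mathcal U$ such that, for each $x\in\Omega$, the set $\{\psi\le c\}$ is compact for some $c>\psi(x)$.

Under (A2), every point has arbitrarily small neighborhoods on which (A3) holds. In a chart, take $\psi=\varphi+\|\cdot\|$ and the star-shaped set $\{x\in Q:\psi(x)<\rho/2\}$.

A point is *stationary* for a maximum of finitely many $C^1$ functions if $0$ is a convex combination of the gradients of the active functions. The next lemma is a standard deformation argument.

**Lemma 4.1.** *Let $\theta$ be a maximum of finitely many $C^1$ functions on an open set, and let $Z$ be a compact component of $\{\theta\le t_0\}$. Suppose that every stationary point in $Z$ is a local minimizer. Then all sets $Z\cap\{\theta\le t\}$ are connected, and every stationary point in $Z$ minimizes $\theta$ on $Z$.*

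**Proof.** For each $s$, the stationary points in $Z$ at level $s$ form a closed subset of $Z\cap\{\theta\le s\}$. This subset is also relatively open, because its points are local minimizers.

Let $x,y\in Z\cap\{\theta\le t\}$, where $t\le t_0$. A decreasing intersection of compact connected sets is connected. So there is a least $s\in[t,t_0]$ for which $x$ and $y$ lie in one component $Y$ of $Z\cap\{\theta\le s\}$.

Suppose that $s>t$. Since $\theta(x)<s$, the set $Y$ has no stationary point at level $s$. A partition of unity gives a continuous vector field $d$ on $Y$ that vanishes at $x$ and $y$, and along which all active functions have negative derivative at points of level $s$. For small $h>0$, the map $z\mapsto z+hd(z)$ sends $Y$ to a compact connected subset of $\{\theta<s\}$ containing $x$ and $y$. This contradicts the choice of $s$.

Thus $s=t$, which proves the first claim. The second follows from it and the first paragraph. $\square$

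**Theorem 4.2.** *Let $\mathcal G$ be a convex cone of $C^1$ functions satisfying (A2) and (A3), and let $\mathcal U=-\mathcal G$. The following are equivalent.*

*(i) $\mathcal G$ has MP.*

*(ii) Every critical point of every $u\in\mathcal U$ is a global minimizer.*

*(iii) There is a map $\eta:\Omega\times\Omega\to\mathbb R^n$ such that $u(y)-u(x)\ge\langle\nabla u(x),\eta(y,x)\rangle$ for all $u\in\mathcal U$ and $x,y\in\Omega$.*

*(iv) Any two points of $\Omega$ are joined by a $C^1$ curve $\gamma:[0,1]\to\Omega$ along which every $u\in\mathcal U$ is convex.*

**Proof.** For (iv) $\Rightarrow$ (iii), take $\eta(y,x)=\gamma'(0)$. Clearly (iii) implies (ii). Under (ii), the case $\mu_0=0$ in Proposition 2 is impossible, because $\bar x$ would be a critical point of $\sum\mu_jg_j$ that is not a maximizer. So (ii) implies (i).

*(i) $\Rightarrow$ (ii).* Suppose that $\nabla u(x)=0$ and $u(y)<u(x)$. Join $x$ to $y$ by a path $\Gamma$. By (A3), there are $c$ and $d>0$ such that $\psi\le c-2d$ on $\Gamma$ and $C=\{\psi\le c+2d\}$ is compact. Cover $C$ by finitely many charts. Let $\Phi$ be the sum of their functions $\varphi$ and of one more member of $\mathcal U$, chosen by (A2) so that $\nabla\Phi(x)=0$.

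We claim that, for $\hat u\in\mathcal U$ and $\delta>0$, every critical point $z\in C$ of $\hat u+\delta\Phi$ is a local minimizer. In a chart of the cover that contains $z$, (4) gives $\varphi-\beta_z/2\in\mathcal U$. Hence $\hat u+\delta\Phi-\delta\beta_z/2$ belongs to $\mathcal U$. Its gradient vanishes at $z$, so it is $\delta/(2K)$-Lipschitz near $z$. By Lemma 3.2, $\hat u+\delta\Phi$ is convex near $z$ in this chart, and the claim follows.

Choose $\delta>0$ so that $\delta|\Phi|<d/2$ on $C$ and $u_\delta=u+\delta\Phi$ satisfies $u_\delta(y)<u_\delta(x)$. Choose $\sigma>0$ so that $\sigma|u_\delta-u_\delta(x)|<d/2$ on $C$, and put

$$\theta=\max\{\sigma(u_\delta-u_\delta(x)),\ \psi-c+\delta\Phi\}.$$

On $\Gamma$ only the first function is active and $\theta<d$, while $\theta>d$ on the boundary of $C$. So the component $Z$ of $\{\theta\le d\}$ containing $\Gamma$ is a compact subset of $C$.

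At a stationary point in $Z$, a convex combination of the active functions is critical. By the claim, this combination has a local minimum there, and therefore so does $\theta$. But $x$ is stationary and $\theta(y)<\theta(x)$, contrary to Lemma 4.1.

*(ii) $\Rightarrow$ (iv).* Let $x,y\in\Omega$, $c=\max\{\psi(x),\psi(y)\}$ and $C=\{\psi\le c\}$. Take a finite family $\mathbf u=(u_1,\ldots,u_N)$ in $\mathcal U$. We first show that it is convexlike on $C$ in the sense of Fan [11]. For $z,z'\in C$, put

$$\theta=\max\Big\{\sigma\max_j\Big(u_j-\frac{u_j(z)+u_j(z')}2\Big),\ \psi-c\Big\}.$$

For small $\sigma>0$, the set $\{\theta\le\theta(z)\}$ is compact by (A3), so $\theta$ has a minimizer $z^*$. Some convex combination $\Lambda$ of the active functions is critical at $z^*$. By (ii),

$$\theta(z^*)=\Lambda(z^*)\le\tfrac12\big(\Lambda(z)+\Lambda(z')\big)\le0.$$

Thus the closed set $\mathbf u(C)+\mathbb R^N_+$ is midpoint convex, and so it contains $E=\operatorname{co}\mathbf u(C)$.

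For $a\in E$ and $\varepsilon>0$, let $R(a)$ be the unique minimizer of $\sum_j\exp((e_j-a_j)/\varepsilon)$ over $e\in E$. The map $R$ is continuous. It takes values in $\mathbf u(C)$, and each component of $R(a)-a$ is at most $\varepsilon\log N$. Fix $m\ge2$, put $a^0=\mathbf u(x)$ and $a^m=\mathbf u(y)$, and apply Brouwer's theorem on $E^{m-1}$ to

$$(a^k)_{0<k<m}\longmapsto\Big(R\big(\tfrac12(a^{k-1}+a^{k+1})\big)\Big)_{0<k<m}.$$

Let $\varepsilon\downarrow0$, and then use the compactness of $C^{m-1}$ to pass from finite families to $\mathcal U$. We obtain points $x=x_0,\ldots,x_m=y$ in $C$ with

$$2u(x_k)\le u(x_{k-1})+u(x_{k+1})\quad(u\in\mathcal U,\ 0<k<m). \tag{16}$$

Next we show that there are a finite set $\mathcal B\subset\mathcal U$ and $\kappa>0$ such that

$$|z'-z|\le\kappa\max_{b\in\mathcal B}\big(b(z')-b(z)\big)\quad(z,z'\in C). \tag{17}$$

In a chart, the maximum over the frame functions is at least $\frac78\|z'-z\|$. This gives (17) near the diagonal. By compactness, it remains to find, for $z\ne z'$, a member $b$ with $b(z')>b(z)$.

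Let $c'$ be the maximum of $\psi$ on a path from $z$ to $z'$. Put $\theta=\max\{\sigma\max_b(b-b(z)),\ \psi-c'\}$, where $b$ runs over the frame functions at $z$. For small $\sigma>0$, the path lies in a compact component $Z$ of a sublevel set of $\theta$. By (ii) and Lemma 4.1, $Z\cap\{\theta\le0\}$ is connected. The point $z$ is isolated in it, so $\theta(z')>0$. This proves (17).

For $b\in\mathcal B$, (16) gives $b(x_{m-1})-b(y)\le(b(x)-b(y))/m$. By (17), $|x_{m-1}-y|=O(1/m)$. Using (16) again,

$$b(x_{k+1})-b(x_k)\le b(y)-b(x_{m-1})=O(1/m),$$

so $|x_{k+1}-x_k|=O(1/m)$ uniformly in $k$. Along a subsequence, the chains converge to a Lipschitz curve in $C$ from $x$ to $y$. By (16), every member of $\mathcal U$ is convex along it. The curve is $C^1$ by the last paragraph of the proof of Theorem 3.5. $\square$

**Remark 3.** Condition (iii) is preserved under nonnegative combinations. Hence any family of $C^1$ functions that is invex with a common kernel is convex along common joining curves, provided that the cone generated by it and the constants satisfies (A2) and (A3) in the role of $\mathcal U$. Also, for a $C^1$ cone satisfying (A2) and MP, the local form of (ii) shows that every $\mathcal G$-system is pseudonormal in the sense of [6].

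The last example illustrates Theorems 3.5 and 3.6, and shows that Theorem 4.2 does not extend to nonsmooth cones.

**Example 5.** Let $\mathcal G$ be generated on $\mathbb R^2$ by the constants, $\pm x_1$, and

$$g_1=x_1^2-|x_2|,\qquad g_2=x_2-x_1^2,\qquad g_3=-x_2-x_1^2.$$

Assumptions (A1)–(A3) hold. Given an initial point and a velocity $v$, solve

$$\gamma_1''=0,\qquad\gamma_2''=2sv_1^2,$$

where $s=\operatorname{sign}\gamma_2$. On the axis $\gamma_2=0$, continue with $s=\operatorname{sign}\gamma_2'$, or with $s=1$ if $\gamma_2'=0$. The sign changes at most once, and all generators are concave along the resulting $C^1$ curve. Thus ARCQ holds.

The system $g_1,g_2,g_3\le0$ has feasible set $S=\{|x_2|=x_1^2\}$ and $L(S,0)=\mathbb R\times\{0\}$. Since $S$ contains no segment, GZCQ fails at the origin. The origin is a local weak efficient solution for the two ratios $(2\pm x_1)/(2+x_2)$, considered near $0$. With gradients as convexificators of the smooth functions, (2) holds with $\alpha=(1,1)$ and $\mu=(0,2,0)$, because

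$$(1,-1)+(-1,-1)+2(0,1)=0.$$

On the other hand, let $\delta>0$, and suppose that all members were concave along a curve $\gamma:[0,1]\to\mathbb R^2$ from $(-\delta,0)$ to $(\delta,0)$. Then $\gamma_1(1/2)=0$, and so $0\ge g_1(\gamma(1/2))\ge\delta^2$, which is impossible. Hence (iv) fails on every neighborhood of the origin.
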